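# Competitive N-gram Backoff against Bounded Hereditary Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Backoff lets an N-gram model share data across contexts. Falahatgar et al. (2020) conjectured that a sufficiently general form of it can compete with oracles that know how the contexts are related, for instance through a low rank or a low-dimensional embedding. We prove a version of this conjecture for all hereditary structures at once, meaning all properties that survive deleting, duplicating and renaming words. We assume independently sampled N-grams, a sample much larger than the vocabulary, and bounded association between words outside a small exceptional set. A single estimator, which backs off to latent classes of frequently seen sub-N-grams, then comes within any fixed $\varepsilon$ of the KL-risk of every such oracle. It needs a constant factor more samples, and the factor depends on the structure and on $\varepsilon$. Under Zipf's law, its competitive loss vanishes with no extra samples. Two further results assume that there is no exceptional set. With uniform weights on $k$ words and $n\gg k$ samples, the optimal risk of every structure is asymptotically a staircase that can drop only at $n\asymp k^2,\dots,k^N$. For bigrams, the competitive guarantee is attained in polynomial time. Finally, if association is unbounded, no estimator competes with all hereditary oracles.

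## 1 Introduction

An N-gram model must assign probabilities to many word combinations that it has never seen. The classical remedy is backoff, which predicts from shorter patterns when the long one is rare (Kneser and Ney, 1995; Chen and Goodman, 1999). It has been combined with word classes (Brown et al., 1992), skipped positions (Bilmes and Kirchhoff, 2003), hierarchical priors (Teh, 2006), and low-rank factorizations (Hutchinson et al., 2015; Falahatgar et al., 2016). Each variant builds in a hypothesis about how contexts resemble each other. How much could a better hypothesis gain?

Competitive distribution estimation makes this question precise, by comparing one estimator with an oracle that knows more about the source. Without contexts, the theory is close to complete (Orlitsky and Suresh, 2015; Han et al., 2025). Falahatgar et al. (2020) brought it to N-grams. They studied two oracles, one that knows each row up to permutation and one that knows how many columns are nonzero. They then conjectured that generalized backoff should exploit much richer structure, such as rank or embedding dimension, without being explicitly aware of it.

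Rank and embedding dimension are both inherited by sub-vocabularies. We take this as the definition of a structure, and compete with all structures simultaneously. There are uncountably many of them. We impose no bound on their complexity, so the oracle's own risk is often of constant order and has to be matched additively.

The closest earlier work concerns when hereditary classes can be approximated or learned at all. Graphs of bounded VC-dimension are close to block models (Alon et al., 2007; Lovász and Szegedy, 2010). Chernikov and Towsner (2020) showed that bounded higher-arity VC-dimension characterizes approximability by relations of lower arity. This is the structural counterpart of the zero-risk case of our Theorem 3. Coregliano and Malliaris (2024, 2025) characterized the learnability of a known class of arrays, the latter paper from a constant fraction of the entries. Chatterjee (2015) gave one spectral estimator that is consistent for many matrix models. These works do not determine the minimax risk when it stays positive, nor give an estimator that attains it without knowing the class.

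This paper contributes the following.

- In Section 3 we define *latent backoff*. In Section 4 we show that it competes with every hereditary oracle of bounded association, for every $N$, once the sample is large compared with the predicted vocabulary. The source may also contain an arbitrary small set of strong collocations. In general a constant factor more samples is needed, and under Zipf's law none is.
- For uniform word weights and no collocations, we find the limiting minimax risk of every such structure between consecutive powers of the vocabulary size. Beyond the linear scale, sample complexities have integer exponents.
- In Section 5 we obtain the competitive guarantee for bigrams without collocations in polynomial time, using a sparse plus low-rank model.
- In Section 6 we reduce the constant factor to $1+o(1)$, with a different estimator, when the word weights are known and there are no collocations. We also show that boundedness cannot be dropped and that the constants must depend on the structure.

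The guarantees are for fixed accuracy and give no rate. They concern the estimators defined here, and not the Kneser–Ney formula or the Partial Low-Rank iteration of Falahatgar et al. (2020). The setting is described next.

## 2 Preliminaries

Fix $N\ge2$. Position $i$ has a finite vocabulary $V_i$. An N-gram is $v=(x,y)\in V=V_1\times\dots\times V_N$, where $y=v_N$ is the predicted word and $x$ is the context. Let $k=|V_N|\ge2$. For nonempty $S\subseteq[N]$, the *sub-N-gram* $v_S$ consists of the words in the positions $S$, together with these positions. The case $N=2$ is the general contextual problem, with $|V_1|$ contexts.

We observe $n$ independent samples from a distribution $p(x,y)=\pi(x)P(y|x)$. The risk of an estimator $Q$ is

$$r_n(p,Q)=\mathbb E\,D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_{x,y}p(x,y)\log\frac{P(y|x)}{Q(y|x)}.$$

**Sources.** Each position has positive *word weights* $\mu_i$ that sum to one. Write $\mu(v_S)=\prod_{i\in S}\mu_i(v_i)$, and let $\mu$ also denote the product measure on $V$. Fix $B\ge1$. An *association* is a function $f:V\to[1,B]$. It defines

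$$p_f(v)=f(v)\mu(v)/Z,\qquad Z=\mathbb E_\mu f .$$

Every distribution whose ratio to the product of its marginals lies in $[B^{-1/2},B^{1/2}]$ has this form. To allow collocations of unbounded strength, we consider sources

$$p=(1-\lambda)\,\xi+\lambda\,p_f,\qquad 0<\lambda\le1,$$

where $\xi$ is an arbitrary distribution on an *exceptional set* $\mathcal E\subseteq V$ of size $s$. When $\lambda=1$ we take $\mathcal E=\emptyset$.

**Structures.** Maps $\sigma_i:V_i'\to V_i$ turn $f$ into $f\circ\sigma(v)=f(\sigma_1v_1,\dots,\sigma_Nv_N)$. Such a *substitution* deletes, duplicates and renames words. A *structure* $\mathcal C$ is a nonempty collection of associations, on finite vocabularies of all sizes, that is closed under substitution. Each of the following conditions defines a structure:

- $f$, or $\log f$, has rank at most $m$.
- $f$ is the output of a given neural network applied to some word embeddings.
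- $f$ is a Lipschitz function of latent points on a given manifold.
- The words can be ordered so that $f$ is monotone in every position.
- $f$ depends only on a given set of positions.

Unions and intersections of structures, when nonempty, are structures too.

**Oracles.** The oracle knows $\mathcal C,\mu,\lambda$ and $\xi$. With $V,\mu,\lambda,\xi$ fixed and $f$ ranging over the members of $\mathcal C$ on $V$, put

$$r_n(\mathcal C,Q)=\sup_f r_n(p,Q),\qquad r_n(\mathcal C)=\inf_Q r_n(\mathcal C,Q).$$

The *competitive loss* of $Q$ is $r_n(\mathcal C,Q)-r_n(\mathcal C)$. Throughout, $C$ denotes constants that depend only on $N$ and $B$.

## 3 Latent Backoff

The estimator gives each abundant sub-N-gram a latent class and ignores the rare ones. A table turns the classes into a score. A sparse component holds the collocations, in the additive form used by Partial Low-Rank.

**Algorithm 1** Latent Backoff (LB)

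1. Let $\mathcal A_\tau$ be the set of sub-N-grams that occur at least $\tau$ times in the first $\lfloor n/2\rfloor$ samples.
2. For integers $\tau,L\ge1$ and $s\ge0$, form all models
$$Q(y|x)=A(y|x)+\nu_x\,Q_0(y|x),\qquad Q_0(y|x)\propto u(y)\;g\big((c(v_S))_{\emptyset\ne S\subseteq[N]}\big),$$
where:
   - the *class map* $c$ sends $\mathcal A_\tau$ into $[L]$ and all other sub-N-grams to $0$;
   - the *table* $g$ takes values in $[L^2]$;
   - the $u(y)$ are positive integers with sum at most $(L+1)k$;
   - $A$ is supported on at most $s$ N-grams;
   - if $A(\cdot|x)=0$ then $\nu_x=1$, and otherwise $(A(\cdot|x),\nu_x)$ is a probability vector proportional to a vector of integers in $[0,L(k+1)]$.
3. Give $(\tau,L,s)$ prior weight proportional to $(\tau L(s+1))^{-2}$, spread uniformly over its models.
4. Process the remaining samples in order. **Return** $Q^{\mathsf{LB}}$, the average of the Bayesian predictive distributions formed before each sample.

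The algorithm uses none of $\mathcal C,B,\mu,\lambda,\xi$, and has no parameter to tune. It is not computationally efficient.

## 4 Competitivity

Our main result compares $Q^{\mathsf{LB}}$ on $n$ samples with the oracle on any number $n'$ of samples. All proofs are in Appendix A.

**Theorem 1** *For every structure $\mathcal C$ and every $\varepsilon>0$ there is $T=T(\mathcal C,\varepsilon)$ such that the following holds for all $V,\mu,\lambda,\xi$. If $n\ge T(k+s\log|V|)$ and $\mu(\mathcal E)\le1/T$, then for every $n'\ge0$,*

$$r_n(\mathcal C,Q^{\mathsf{LB}})\le r_{n'}(\mathcal C)+\varepsilon+C\kappa,\tag{1}$$

*where*

$$\kappa=\mu\big\{v:\ n\mu(v_S)<T\text{ and }n'\mu(v_S)>1/T\text{ for some nonempty }S\big\}.$$

The term $\kappa$ is the weight of the N-grams with a part that is too rare for the estimator, but that the oracle may have seen. The condition on $\mathcal E$ concerns its weight under independence. Its actual probability can be close to one. When $s=0$, the context vocabularies can be arbitrarily large.

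**Corollary 2** *Fix a structure $\mathcal C$.*

*(a) Under the hypotheses of Theorem 1, $r_n(\mathcal C,Q^{\mathsf{LB}})\le r_{\lfloor n/T^2\rfloor}(\mathcal C)+\varepsilon$.*

*(b) Let every $V_i=[k]$ and $\mu_i(w)\propto1/w$. If $k\to\infty$, $n/(k+s\log k)\to\infty$ and $\mu(\mathcal E)\to0$, then the competitive loss of $Q^{\mathsf{LB}}$ tends to zero. The bound $r_n(\mathcal C,Q^{\mathsf{LB}})\le r_{n'}(\mathcal C)+o(1)$ holds even for $n'=nk^{o(1)}$.*

So under Zipf's law and these assumptions, knowing the structure lowers the worst-case cross-entropy by only $o(1)$ relative to backoff.

**Why backoff suffices.** Draw $M$ random *anchor* words for each position. Describe a sub-N-gram by the values that $f$ takes when it is completed with anchors. For fixed $M$ these descriptions form boundedly many classes, so the estimator can afford to learn one for every abundant sub-N-gram.

Conversely, heredity lets an adversary rebuild the vocabulary by sampling words from any member of $\mathcal C$. From the viewpoint of a test N-gram, all other words then act as anchors. Training samples typically overlap the test N-gram only in its abundant parts. The oracle therefore sees no more than the descriptions of these parts, with a very large $M$. The loss from anchor descriptions decreases in $M$, so it converges, and the two bounds meet.

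Describing vertices by their relation to random anchors is a known device in regularity theory (Ishigami, 2006; Lovász and Szegedy, 2010). The hierarchy of sub-N-grams mirrors the representation of exchangeable arrays (Aldous, 1981; Hoover, 1979). The proof of Theorem 1 uses neither a regularity lemma nor a representation theorem.

**The staircase.** The argument also computes the oracle's risk. Let $R_j$ be the limit, as $M\to\infty$, of the worst-case loss of predicting from the anchor descriptions of all sub-N-grams of length at most $j$. The formal definition is in Appendix A.3. Set $R_N=0$.

**Theorem 3** *Let $\lambda=1$, and let every $\mu_i$ be uniform on $k$ words. Fix a structure $\mathcal C$ and $j\in[N]$. Suppose that $k\to\infty$, $n/k^j\to\infty$, and, if $j<N$, $n/k^{j+1}\to0$. Then*

$$r_n(\mathcal C)\to R_j\qquad\text{and}\qquad r_n(\mathcal C,Q^{\mathsf{LB}})\to R_j .$$

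*Consequently, the oracle needs $\Theta(k^j)$ samples to reach risk $\varepsilon$ if $j\ge2$ and $R_j<\varepsilon<R_{j-1}$. It needs $O(k)$ samples if $\varepsilon>R_1$. If $B>1$, then for each $j\in\{2,\dots,N\}$ some structure has $R_{j-1}>0=R_j$.*

For example, no structure has sample complexity $k^{3/2}$ or $k\log k$ throughout an interval of fixed accuracies. Between $k^j$ and $k^{j+1}$ samples, further data is asymptotically useless in the worst case, and latent backoff to order $j$ is optimal.

## 5 Bigram Backoff in Polynomial Time

For $N=2$, latent backoff gives each abundant pair its own score, and scores the other pairs by a matrix with few distinct rows. This is the sparse plus low-rank pattern of Hutchinson et al. (2015) and Falahatgar et al. (2020). We relax the rank to the max-norm (Srebro and Shraibman, 2005). Recall that $\|X\|_{\max}\le\Lambda$ if $X(x,y)=\langle\alpha_x,\beta_y\rangle$ for vectors of squared length at most $\Lambda$.

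**Algorithm 2** Sparse plus Low-Rank backoff (SLR)

1. Split the sample into thirds. From the first, compute the sets $\mathcal A_\tau$ and the add-one estimate $\hat u$ of the distribution of $y$.
2. For each $\tau\in[n]$, merge all contexts outside $\mathcal A_\tau$ into one row. On the second third, minimize the average log-loss, to within $1/n$, over
$$Q(y|x)\propto\hat u(y)\,e^{X(x,y)+Y(x,y)}.$$
Here $\|X\|_{\max}\le\tau^{1/4}$, $|Y|\le\tau^{1/4}$, and $Y$ is supported on the pairs in $\mathcal A_\tau$.
3. Mix the $n$ solutions on the last third, as in Algorithm 1, with a uniform prior. **Return** the result $Q^{\mathsf{SLR}}$.

Step 2 minimizes a convex function under semidefinite constraints, with at most $n+1$ rows. The running time is thus polynomial in $n$ and $k$.

**Theorem 4** *For $N=2$ and $\lambda=1$, Theorem 1, Corollary 2 and Theorem 3 also hold for $Q^{\mathsf{SLR}}$.*

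In this setting a low-rank rare component is no longer a modeling assumption. Its convex relaxation is competitive whatever the structure of the source.

## 6 Sharpness

**Critical sample sizes.** At the edges of the staircase, $\kappa$ need not be small when $n'=n$, and Theorem 1 uses a constant factor more samples. A different, non-explicit estimator removes this factor when the word weights are known.

**Theorem 5** *Let $\lambda=1$. There is an estimator $Q$, which is given $B$ and $\mu$ but not $\mathcal C$, with the following property. For every structure $\mathcal C$ and $\varepsilon\in(0,1)$ there is $T$ such that, for all $V$, $\mu$ and $n\ge T$,*

$$r_n(\mathcal C,Q)\le r_{\lfloor(1-\varepsilon)n\rfloor}(\mathcal C)+\varepsilon .$$

The proof rests on the hypergraph removal theorem of Rödl and Schacht (2009), in the colored form of Austin and Tao (2010).

**Necessary restrictions.** The next result shows that association must be bounded in some way, and that $T$ must depend on $\mathcal C$. Part (a) adapts the construction by which Hatami and Hatami (2022) refuted the implicit graph conjecture.

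**Theorem 6** *Let $N=2$ and $\lambda=1$, with uniform weights on $k$ contexts and $k$ words. Put $n=\lfloor k^{1.4}\rfloor$ and $n'=\lfloor k^{1.1}\rfloor$. Fix any estimator $Q$.*

*(a) There is a class $\mathcal C$ of $\{0,1\}$-valued matrices, closed under substitution, such that along some sequence $k\to\infty$ we have $r_{n'}(\mathcal C)\to0$ and $r_n(\mathcal C,Q)\ge\frac15\log k$.*

*(b) If $B>1$, there are structures $\mathcal C_k$, one for each $k$, with $r_{n'}(\mathcal C_k)\to0$ and $\liminf_k r_n(\mathcal C_k,Q)>0$.*

In part (a), sources are defined by the same formula for $p_f$, and the zero matrix is ignored.

## 7 Conclusion

For independently sampled N-grams with bounded association, backing off to latent classes of abundant sub-N-grams captures what any hereditary structure can offer, up to a fixed accuracy and a constant factor in sample size. The same argument shows that the optimal risk is governed by which sub-N-grams are abundant. Natural next steps are dependent samples from a single text, samples no larger than the vocabulary with unknown word weights, and the computational cost of competitivity for $N\ge3$.

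## A Deferred Proofs

### A.1 Loss, mixing and anchors

**A loss for each N-gram.** Let $\pi_f$ and $P_f$ be the context and conditional distributions of $p_f$. Put

$$a(v)=\frac{f(v)}{Z},\qquad b(v)=\frac1Z\sum_{y'}\mu_N(y')f(x,y'),\qquad \ell(a,b;q)=a\log\frac a{bq}-a+bq\ \ge0.$$

The quantities $a$, $b$ and $a/b=P_f(y|x)/\mu_N(y)$ all lie in $I=[1/B,B]$. On $I^3$, the function $\ell$ is bounded by $C$ and is $C$-Lipschitz. It is convex in $q$ with its minimum at $a/b$, so clipping $q$ to $I$ never increases it.

For any conditional distribution $Q$ and any positive function $q$,

$$D_{\pi_f}(P_f\|Q)=\mathbb E_\mu\,\ell\big(a,b;Q/\mu_N\big),\qquad D_{\pi_f}(P_f\|Q_q)\le\mathbb E_\mu\,\ell(a,b;q).\tag{2}$$

Here $Q_q(y|x)=\mu_N(y)q(x,y)/\zeta(x)$, with $\zeta(x)$ the normalizer. The identity holds because $\mathbb E_\mu a=\mathbb E_\mu[bQ/\mu_N]=1$. The inequality follows from $\log\zeta\le\zeta-1$.

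**Mixing.** The following bound is standard (Barron, 1987; Catoni, 2004).

**Lemma 7** *Let $w$ be a prior on conditional distributions $Q_\theta$. Let $\bar Q$ be the average of the Bayesian predictive distributions formed before each of $m$ independent samples. For every distribution $\rho$ on $\theta$,*

$$\mathbb E\,D_\pi(P\|\bar Q)\le\mathbb E_{\theta\sim\rho}D_\pi(P\|Q_\theta)+\mathrm{KL}(\rho\|w)/m .$$

**Proof** By convexity and the chain rule, $m$ times the left side is at most
$$\mathbb E\log\frac{\prod_tP(y_t|x_t)}{\mathbb E_{\theta\sim w}\prod_tQ_\theta(y_t|x_t)}.$$
Change the measure from $w$ to $\rho$ in the denominator and apply Jensen's inequality. ∎

**Schemes.** Fix $\delta\in(0,1/4)$ and let $J=\lfloor2/\delta\rfloor+2$. A *banding* $\beta$ partitions each $V_i$ into at most $J$ labeled, nonempty bands. A *box* is a choice of one band at each position, and $\beta(v)$ is the box that contains $v$.

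A *scheme* $\Gamma$ specifies:

- the number of bands at each position;
- for each band, an interval $[t\delta/J,(t+1)\delta/J)$, with $t$ an integer, that contains its weight;
- a set of *marked* bands;
- for each box, a family $\mathcal D(\text{box})$ of nonempty subsets of $[N]$.

A pair $(\mu,\beta)$, on any vocabularies, *fits* $\Gamma$ if its bands have the specified numbers and weights, and each marked band is a single word. We only consider schemes that some pair fits. For fixed $\delta$ there are finitely many. If two pairs fit the same scheme, their band weights at each position differ by at most $\delta$ in $\ell_1$. Their box weights therefore differ by at most $N\delta$ in $\ell_1$.

**Anchors.** Let $(\mu,\beta)$ fit $\Gamma$. From each band at each position $i$, draw $M$ independent anchors according to $\mu_i$ conditioned on that band. Call the whole collection $\mathbf z$. The *signature* $\phi_S(v_S)$ is the list of values $\lfloor2^Mf(v_S,z)\rfloor$, as $z$ runs over all choices of one anchor at each position outside $S$. Define

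$$h_M(f,\mu,\beta)=\mathbb E_{\mathbf z}\min_g\ \mathbb E_{v\sim\mu}\ \ell\Big(a(v),b(v);\ g\big(\beta(v),(\phi_S(v_S))_{S\in\mathcal D(\beta(v))}\big)\Big),\tag{3}$$

where $g$ ranges over $I$-valued functions. The minimization separates over boxes. Thus $h_M$ is the weighted average of the corresponding quantities $h_M(\text{box})$, defined with $v$ conditioned on a box.

Let $H_M(\Gamma)$ be the supremum of $h_M$ over all vocabularies, all $f\in\mathcal C$ and all pairs that fit $\Gamma$. The signatures for $M+1$ determine those for $M$. Hence $H_M(\Gamma)$ is nonincreasing, and it has a limit $H(\Gamma)\in[0,C]$.

### A.2 Proof of Theorem 1

We show that both the estimator and the oracle have risk close to $\lambda H(\Gamma)$, for a suitable scheme.

Suppose $(\mu,\beta)$ fits $\Gamma$. Call the pair *learnable at level $T_1$* if:

1. at each position, all words with $n\mu_i(w)<T_1$ lie in one band, called the *rare band*;
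2. $n\mu(v_S)\ge T_1$ for all $v$ and all $S\in\mathcal D(\beta(v))$.

**Lemma 8** *There is $L_0=L_0(\mathcal C,\delta)$ with the following property. Let $\lambda\ge\delta$ and $\tau\ge1/\delta$, and let $\mathcal A_\tau$ be computed from at least $n/4$ samples. Let $(\mu,\beta)$ fit $\Gamma$ and be learnable at level $T_1=8B\tau/\delta$. For every $f\in\mathcal C$ there are a class map $c:\mathcal A_\tau\to[L_0]$, extended by $0$, and an $I$-valued table $g$ such that $q(v)=g((c(v_S))_S)$ satisfies*

$$\mathbb E\,\mathbb E_\mu\,\ell(a,b;q)\le H(\Gamma)+C\delta .$$

**Proof** There are finitely many schemes, so one $M$ gives $H_M(\Gamma)\le H(\Gamma)+\delta$ for all of them. Fix anchors and a function $g_0$ for which the inner expectation in (3) is at most $h_M$.

Let the class of a sub-N-gram in $\mathcal A_\tau$ encode its signature and, if it is a single word, its band. The number of classes is bounded by some $L_0$ that depends only on $M,J,N,B$.

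The table first reads the box from the classes of the single words, taking class $0$ to mean the rare band. It then applies $g_0$ to the signatures indexed by $\mathcal D(\text{box})$. If any required information is missing, it returns $1$. By conditions 1 and 2, the table reproduces $g_0$ at $v$, provided that every $v_S$ with $n\mu(v_S)\ge T_1$ belongs to $\mathcal A_\tau$.

Such a $v_S$ has probability at least $\lambda\mu(v_S)/B$. Its count is therefore binomial with mean at least $2\tau$. By Chebyshev's inequality, it is missing from $\mathcal A_\tau$ with probability at most $2/\tau\le2\delta$. Take a union bound over $S$ and use $\ell\le C$. ∎

**Lemma 9** *There are $T_1$ and $T$, depending only on $\mathcal C$ and $\delta$, with the following property. If $(\mu,\beta)$ fits $\Gamma$ and is learnable at level $T_1$, and $n\ge T(k+s\log|V|)$, then*

$$r_n(\mathcal C,Q^{\mathsf{LB}})\le\lambda H(\Gamma)+C\delta .$$

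**Proof** Take integers $L\ge\max(L_0,B,1/\delta)$ and $\tau\ge(1+\log L)/\delta$, and put $T_1=8B\tau/\delta$. Fix $f\in\mathcal C$. If $\lambda\ge\delta$, take $q$ and $g$ from Lemma 8. Otherwise take $q\equiv g\equiv1$. In both cases,
$$\lambda\,\mathbb E\,\mathbb E_\mu\ell(a,b;q)\le\lambda H(\Gamma)+C\delta.$$

In Algorithm 1, use the table $\lceil Lg\rceil$ and the weights $u(y)=\lceil Lk\mu_N(y)\rceil$. Then $u\lceil Lq\rceil\ge L^2k\mu_Nq$, while

$$\sum_yu(y)\lceil Lq(x,y)\rceil\le L^2k\,\zeta(x)\,(1+B/L)(1+B^2/L).$$

So the resulting backoff distribution satisfies $Q_0\ge Q_q/(1+C/L)$.

The true conditional distribution is $P=A+\nu_xP_f$, with
$$A(y|x)=\frac{(1-\lambda)\xi(x,y)}{\pi(x)},\qquad \nu_x=\frac{\lambda\pi_f(x)}{\pi(x)}.$$
In each context that meets $\mathcal E$, multiply $(A(\cdot|x),\nu_x)$ by $L(k+1)$, round up, and normalize. This gives a model $Q$ of Algorithm 1 with $Q\ge(A+\nu_xQ_0)/(1+1/L)$. By joint convexity of the divergence and (2),

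$$D_\pi(P\|Q)\le\lambda D_{\pi_f}(P_f\|Q_0)+1/L\le\lambda\,\mathbb E_\mu\ell(a,b;q)+C/L .$$

It remains to count the models with parameters $(\tau,L,s)$.

- Since $|\mathcal A_\tau|\le2^Nn/\tau$, there are at most $L^{2^Nn/\tau}$ class maps.
- There are at most $L^{2(L+1)^{2^N}}$ tables.
- There are $\binom{(L+1)k}{k}\le(e(L+1))^k$ weight vectors.
- There are at most $(|V|+1)^s(L(k+1)+1)^{2s}$ sparse components.

The negative logarithm of the prior weight of $Q$ is thus at most

$$C\Big[\frac n\tau\log L+(L+1)^{2^N}\log L+(k+s\log|V|)\log(2L)+\log\tau\Big].$$

For large $T$, this is at most $C\delta n$. Apply Lemma 7 conditionally on the first half, with $\rho$ the point mass at $Q$. ∎

**Lemma 10** *Let $(\mu,\beta)$ fit $\Gamma$. Suppose that every word in an unmarked band has weight at most $\delta$, and that $\mu(\mathcal E)\le\delta^2$. Put*

$$\mathcal B=\{v:\ n'\mu(v_S)>\delta^2\text{ for some nonempty }S\notin\mathcal D(\beta(v))\}.$$

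*Then $r_{n'}(\mathcal C)\ge\lambda\big(H(\Gamma)-C\sqrt\delta-C\mu(\mathcal B)\big)$.*

**Proof** Steps 1 to 4 treat $\lambda=1$, and Step 5 treats the general case.

*Step 1: a prior on $\mathcal C$.* Let $t_0=\lceil Bn'/\delta\rceil$. Choose $M\ge\max_i|V_i|$ with $t_02^{-M}\le\delta$. Since $H_M(\Gamma)\ge H(\Gamma)$, there are $f^*\in\mathcal C$ and a pair $(\mu^*,\beta^*)$ that fits $\Gamma$, on some other vocabularies, with
$$h_M(f^*,\mu^*,\beta^*)\ge H(\Gamma)-\delta.$$
Independently for each position $i$ and each word $w\in V_i$, draw $\sigma_i(w)$ from $\mu_i^*$ conditioned on the band with the same label as the band of $w$. Then $F=f^*\circ\sigma$ belongs to $\mathcal C$. It suffices to bound the average risk of an arbitrary estimator $Q$ on $p_F$.

*Step 2: the normalizers.* Let $a_F,b_F,Z_F$ refer to $(F,\mu)$, and let $a^*,b^*,Z^*$ refer to $(f^*,\mu^*)$.

The image of a word in a marked band is deterministic. The squared weights of the other words at each position sum to at most $\delta$. Changing $\sigma_i(w)$ changes $Z_F$ by at most $B\mu_i(w)$. So the Efron–Stein inequality gives $\operatorname{Var}Z_F\le NB^2\delta$. Comparing box weights gives $|\mathbb EZ_F-Z^*|\le NB\delta$.

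Similarly, fix $x$ and condition on $\sigma_1,\dots,\sigma_{N-1}$. The sum $\sum_y\mu_N(y)F(x,y)$ has independent terms and variance at most $B^2\delta$. Its mean is within $B\delta$ of $\sum_{y}\mu_N^*(y)f^*(\sigma x,y)$. Hence, for every $v$,

$$\mathbb E|a_F(v)-a^*(\sigma v)|+\mathbb E|b_F(v)-b^*(\sigma v)|\le C\sqrt\delta .$$

Draw a test N-gram $v=(x,y)\sim\mu$ independently of everything else. Let $q$ be $Q(y|x)/\mu_N(y)$ clipped to $I$. By (2), the average risk of $Q$ is at least

$$\mathbb E\,\ell\big(a^*(\sigma v),b^*(\sigma v);q\big)-C\sqrt\delta.\tag{4}$$

*Step 3: generating the sample.* Draw independent proposals $v^1,v^2,\ldots\sim\mu$ and independent uniform variables $U_t\in[0,1]$. Accept $v^t$ if $BU_t\le F(v^t)$. The first $n'$ accepted proposals form a sample from $p_F$.

Now modify this procedure. Use only the first $t_0$ proposals, and replace $F$ by $2^{-M}\lfloor2^MF\rfloor$. Let $\tilde q$ be the resulting value of $q$, or $1$ if too few proposals are accepted. The original procedure needs at most $Bn'$ proposals in expectation. So it needs more than $t_0$ with probability at most $\delta$. Rounding changes one of the first $t_0$ decisions with probability at most $\delta$. Thus $\Pr(\tilde q\ne q)\le2\delta$.

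Let $S_t=\{i:v_i^t=v_i\}$. Call the outcome *good* if, for every $t\le t_0$, the set $S_t$ is empty or belongs to $\mathcal D(\beta(v))$. A proposal agrees with $v$ on $S$ with probability $\mu(v_S)$. For $v\notin\mathcal B$ and $n'\ge1$, a bad outcome therefore has probability at most $2^Nt_0\delta^2/n'\le C\delta$. For $n'=0$, every outcome is good.

*Step 4: the oracle sees only signatures.* Condition on $v$, on the proposals and on the $U_t$, and suppose that the outcome is good. None of these variables depends on $\sigma$. So $v^*=\sigma v$ has law $\mu^*$ conditioned on the box labeled $\beta(v)$.

At each position $i$, the images $\sigma_i(w)$ of the words $w\ne v_i$ are independent of $v^*$ and of each other. There are at most $M$ of them in each band. Complete them, with fresh draws, to a collection $\mathbf z$ of $M$ anchors per band. Then $\mathbf z$ has the law used in (3) for $(\mu^*,\beta^*)$, and it is independent of $v^*$.

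The N-gram $\sigma v^t$ equals $v^*$ on $S_t$ and consists of anchors elsewhere. If $S_t$ is empty, $\lfloor2^MF(v^t)\rfloor$ is a function of $\mathbf z$. Otherwise it is a fixed entry of $\phi_{S_t}(v^*_{S_t})$, where $S_t\in\mathcal D(\beta(v))$. Therefore $\tilde q$ is a function of $\mathbf z$ and of the signatures allowed in (3). The conditional expectation of $\ell(a^*(v^*),b^*(v^*);\tilde q)$ is consequently at least $h_M(\beta(v))$, the box quantity for $(f^*,\mu^*,\beta^*)$.

Now average over $v$. The box weights of $\mu$ and $\mu^*$ differ by at most $N\delta$ in $\ell_1$, and all losses lie in $[0,C]$. Hence

$$\mathbb E\,\ell\big(a^*(\sigma v),b^*(\sigma v);q\big)\ge h_M(f^*,\mu^*,\beta^*)-C\delta-C\mu(\mathcal B).$$

Together with (4), this proves the lemma for $\lambda=1$.

*Step 5: the exceptional set.* Let $Q$ be an estimator of finite risk for the sources $(1-\lambda)\xi+\lambda p_f$. Given samples from $p_f$, replace each one by a draw from $\xi$ with probability $1-\lambda$, and run $Q$.

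Write $Q^\circ$ and $P_f^\circ$ for $Q$ and $P_f$ conditioned, in each context, on $(x,y)\notin\mathcal E$. In a context that lies entirely in $\mathcal E$, choose $Q^\circ$ arbitrarily. Output $Q'=(1-\delta)Q^\circ+\delta\mu_N$.

Outside $\mathcal E$ we have $p=\lambda p_f$. So the chain rule gives

$$D_\pi(P\|Q)\ge\lambda\sum_{v\notin\mathcal E}p_f(v)\log\frac{P_f^\circ}{Q^\circ}.$$

Also $P_f\le P_f^\circ$ outside $\mathcal E$, and $P_f\le B\mu_N$ everywhere. Hence

$$D_{\pi_f}(P_f\|Q')\le\sum_{v\notin\mathcal E}p_f(v)\log\frac{P_f^\circ}{Q^\circ}+\log\frac1{1-\delta}+p_f(\mathcal E)\log\frac B\delta .$$

Since $p_f(\mathcal E)\le B\delta^2$, the last two terms sum to at most $C\delta$. Apply the case $\lambda=1$ to $Q'$. Its randomization can be averaged out by convexity. ∎

**Lemma 11** *Let $n\ge T_1/\delta$. For every $\mu$ there are a banding $\beta$ and a scheme $\Gamma$ that it fits, such that $(\mu,\beta)$ is learnable at level $T_1$, every word in an unmarked band has weight at most $\delta$, and*

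$$\mu\{v:\ n\mu(v_S)\ge T_1\text{ for some nonempty }S\notin\mathcal D(\beta(v))\}\le N2^N\delta.\tag{5}$$

**Proof** At each position, put the words with $n\mu_i(w)<T_1$, if there are any, into the rare band. Each of them has weight less than $\delta$.

List the other words by decreasing weight, and cut the list greedily into intervals. Start an interval with the next word, and extend it as long as its weight stays at most $\delta$. Any two consecutive intervals together weigh more than $\delta$, so there are at most $2/\delta+1$ intervals.

Mark the bands that have one word. Let $\mathcal D(\text{box})$ consist of those $S$ for which $n\mu(v_S)\ge T_1$ throughout the box. Only (5) remains to be checked.

Fix $S$, and suppose that $n\mu(v_S)\ge T_1$ but $S\notin\mathcal D(\beta(v))$. Replace the words $v_i$, $i\in S$, one at a time by the lightest word of their band. The inequality $n\mu(v_S)\ge T_1$ first fails at some step $i$. Then the band of $v_i$ contains weights on both sides of a threshold. This threshold is at least $T_1/n$ and is determined by the other coordinates of $v$.

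At most one band straddles a given threshold. It is neither the rare band nor a single word, so its weight is at most $\delta$. Sum over $i$ and $S$. ∎

**Proof [Theorem 1]** Take $T_1$ and $T$ from Lemma 9, and increase $T$ so that $T\ge\max(T_1/\delta,\delta^{-2})$. Use the banding and scheme of Lemma 11.

An N-gram in $\mathcal B$ either lies in the set in (5), or has some $S$ with $n\mu(v_S)<T_1\le T$ and $n'\mu(v_S)>\delta^2\ge1/T$. Thus $\mu(\mathcal B)\le C\delta+\kappa$. Lemmas 9 and 10 now give

$$r_n(\mathcal C,Q^{\mathsf{LB}})\le\lambda H(\Gamma)+C\delta\le r_{n'}(\mathcal C)+C\sqrt\delta+C\kappa .$$

Choose $\delta$ so that $C\sqrt\delta\le\varepsilon$. ∎

### A.3 Proofs of Corollary 2 and Theorem 3

**Proof [Corollary 2]** For (a), $\kappa=0$ when $n'\le n/T^2$.

For (b), we may assume $n'\ge n$. Fix $S$ and all but one of the words in $v_S$. The two inequalities that define $\kappa$ confine the remaining word to an interval of ranks whose endpoints have ratio $T^2n'/n$. Its Zipf weight is at most $(1+\log(T^2n'/n))/\log k$, which tends to zero. Hence $\kappa\to0$ for every fixed $\varepsilon$. ∎

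**Proof [Theorem 3]** For $j<N$, let $\Gamma_j$ have one unmarked band at each position, and let $\mathcal D$ consist of all $S$ with $1\le|S|\le j$. Define

$$R_j=H(\Gamma_j).$$

Every $\mu$ fits $\Gamma_j$, so this number does not depend on $\delta$.

Fix $\delta$. Eventually $n/k^j$ exceeds the constants of Lemma 9, $1/k\le\delta$, and $n/k^{j+1}\le\delta^2$. The last inequality makes $\mathcal B$ empty for $n'=n$. Lemmas 9 and 10 give

$$R_j-C\sqrt\delta\le r_n(\mathcal C)\le r_n(\mathcal C,Q^{\mathsf{LB}})\le R_j+C\delta .$$

For $j=N$, the add-one estimator of the joint distribution gives $r_n(\mathcal C)\le k^N/n$. Corollary 2(a) transfers the limit to $Q^{\mathsf{LB}}$.

These limits hold along every subsequence of $k$, and $r_n(\mathcal C)$ is nonincreasing in $n$. The statements on sample complexity follow.

Finally, let $B>1$. Take $S\ni N$ with $|S|=j\ge2$, and let $\mathcal C$ consist of all associations that depend only on $v_S$. Add-one estimation of the law of $v_S$ shows that $R_j=0$.

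To bound $R_{j-1}$, draw the $k^j$ entries of $f$ independently and uniformly from $\{1,B\}$. Then $Z\to(1+B)/2$ and $b\to1$ in probability. Generate the sample by rejection, as in Lemma 10. If $n/k^j\to0$, then with probability $1-o(1)$ no proposal that is used agrees with the test N-gram on $S$. In that case the prediction carries no information about the test entry of $f$. By (2), the risk is at least

$$\min_{q\in I}\ \tfrac12\Big[\ell\big(\tfrac2{1+B},1;q\big)+\ell\big(\tfrac{2B}{1+B},1;q\big)\Big]-o(1).$$

The minimum is positive, so $R_{j-1}>0$. ∎

### A.4 Proof of Theorem 4

The proofs above use $Q^{\mathsf{LB}}$ only through Lemma 9. It therefore suffices to prove that lemma for $Q^{\mathsf{SLR}}$, with $N=2$ and $\lambda=1$.

Choose an integer $\tau\ge\delta^{-4}$ so that $\Lambda=\tau^{1/4}\ge2\sqrt{L_0+1}\,\log B$. Put $T_1=8B\tau/\delta$. For large $T$ we have $\tau\le n$, and each third has $m\ge n/4$ samples.

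*Approximation.* Lemma 8 gives $q(x,y)=g(c(x),c(y),c(x,y))$. Let $p_2$ be the marginal distribution of $y$, and put $\rho=\mu_2/p_2$, which takes values in $I$. Define

$$X(x,y)=\log g(c(x),c(y),0)+\log\rho(y),\qquad Y(x,y)=\log q(x,y)-\log g(c(x),c(y),0).$$

The entries of both matrices are at most $2\log B$ in absolute value. The matrix $Y$ is supported on the pairs in $\mathcal A_\tau$. The matrix $X$ has at most $L_0+1$ distinct rows, and all contexts outside $\mathcal A_\tau$ share one of them. Using standard basis vectors for the rows shows that $\|X\|_{\max}\le\Lambda$. So $(X,Y)$ is feasible.

Its model is $Q\propto\hat u\rho q$, whereas $Q_q\propto p_2\rho q$. Comparing the numerators and the normalizers gives

$$D_\pi(P\|Q)\le D_\pi(P\|Q_q)+\mathrm{KL}(p_2\|\hat u)+B^3\|p_2-\hat u\|_1 .$$

The add-one estimator satisfies $\mathbb E\,\mathrm{KL}(p_2\|\hat u)\le k/m$. By Pinsker's inequality, (2) and Lemma 8,
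$$\mathbb E\,D_\pi(P\|Q)\le H(\Gamma)+C\delta+C\sqrt{k/n}.$$

*Estimation.* Condition on the first third. After merging, there are $K'\le n/\tau+1$ rows. Up to a term that does not depend on $(X,Y)$, the log-loss of a sample is

$$-X(x,y)-Y(x,y)+\log\sum_{y'}\hat u(y')e^{X(x,y')+Y(x,y')}.$$

Let $\Delta$ be the empirical distribution of the second third minus the true distribution, both on the merged matrix. We bound the expected uniform deviation of each of the three terms.

- By Grothendieck's inequality, $|\langle\Delta,X\rangle|$ is at most $2\Lambda$ times the maximum of $\alpha^\top\Delta\gamma$ over sign vectors $\alpha,\gamma$. By Hoeffding's lemma, this maximum has expectation at most $\sqrt{2(K'+k)/m}$.
- The term $Y$ involves at most $n/\tau$ cells. It contributes at most $\Lambda\sqrt{n/(\tau m)}$.
- The last term is bounded by $2\Lambda$ and depends only on the merged row. It contributes at most $2\Lambda\sqrt{K'/m}$.

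The total is at most $C(\tau^{-1/4}+\tau^{1/4}\sqrt{k/n})$. So for large $T$, the solution for this $\tau$ has risk at most $H(\Gamma)+C\delta$. By Lemma 7, the final mixture adds at most $(\log n)/m$. ∎

### A.5 Proof of Theorem 5

We use the following special case of Theorem 1.5 of Austin and Tao (2010).

> Consider colorings of the injective $N$-tuples of a finite set by a fixed finite palette. Let a property of such colorings be preserved by relabeling and by restriction to subsets. For every $\eta>0$ there is $M$ such that the following holds. If a coloring has at least $M$ vertices, and all its restrictions to $M$ vertices have the property, then it agrees with some coloring that has the property on all but an $\eta$ fraction of the $N$-element subsets.

For $\eta=2^{-d}$, let $[f]$ be $f$ rounded down to a multiple of $\eta$. Let $[\mathcal C]=\{[f]:f\in\mathcal C\}$, which is closed under substitution.

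**Lemma 12** *For every $\mathcal C$ and $\eta$ there is $M$ with the following property. Let $g$ be a rounded association on $V$ such that $g\circ\sigma\in[\mathcal C]$ for all maps $\sigma_i:[M]\to V_i$. Then for every $\mu$ there is $g'\in[\mathcal C]$ on $V$ with $\mu\{g\ne g'\}\le\eta$.*

**Proof** Say that a coloring of the injective $N$-tuples of a set $W$ has the property if it extends to a member of $[\mathcal C]$ on $W^N$. Take $M$ from the quoted theorem, with $\eta/2$ in place of $\eta$.

Take a large set $W$ and surjections $\psi_i:W\to V_i$. Let $\mu_i'$ be the image of the uniform distribution under $\psi_i$. We can make $\mu_i'\to\mu_i$ as $|W|\to\infty$.

Every $M$-vertex restriction of $g\circ\psi$ has the property. Hence some $\tilde g\in[\mathcal C]$ on $W^N$ differs from $g\circ\psi$ on at most a fraction $\eta/2+N^2/|W|$ of all tuples.

Choose each $\sigma_i(w)$ independently and uniformly from $\psi_i^{-1}(w)$, and put $g'=\tilde g\circ\sigma\in[\mathcal C]$. The expectation of $\mu'\{g\ne g'\}$ equals that fraction. For large $W$, some choice of $\sigma$ gives the claim. ∎

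**Proof [Theorem 5]** A *description* $\mathsf d$ consists of $\eta=2^{-d}$, an integer $M$, and a list of rounded associations on $[M]^N$. There are countably many descriptions. Let $\mathcal C^{\mathsf d}$ be the set of associations $f$ such that $[f]\circ\sigma$ is on the list for all $\sigma_i:[M]\to V_i$.

For each description whose class is nonempty on $V$, take an estimator that is within $1/n$ of minimax for $\mathcal C^{\mathsf d}$ on $n_1=n-\lceil\sqrt n\rceil$ samples. Mix these estimators on the remaining samples, using a fixed positive prior on descriptions. This defines $Q$. By Lemma 7, for each fixed $\mathsf d$,

$$r_n(\mathcal C^{\mathsf d},Q)\le r_{n_1}(\mathcal C^{\mathsf d})+o(1),$$

uniformly in $V$ and $\mu$.

Given $\mathcal C$ and a small $\eta$, take $M$ from Lemma 12. Let $\mathsf d$ list the members of $[\mathcal C]$ on $[M]^N$. Then $\mathcal C\subseteq\mathcal C^{\mathsf d}$. With $n_0=\lfloor(1-\varepsilon)n\rfloor$, it remains to bound $r_{n_1}(\mathcal C^{\mathsf d})$ in terms of $r_{n_0}(\mathcal C)$. For large $n$, we have $n_1-n_0\ge\varepsilon n/2$.

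Let $Q^*$ be within $\eta$ of minimax for $\mathcal C$ on $n_0$ samples. Consider the following estimator.

1. Independently replace each of the first $n_0$ samples, with probability $\eta$, by a draw from $\mu$.
2. Run $Q^*$ on the modified sample. Clip $Q^*/\mu_N$ to $I$, obtaining $q$, and form $Q_q$.
3. Regard the random choices in step 1 as a prior over the candidates $Q_q$. Mix these candidates on the next $n_1-n_0$ samples.

Suppose the truth is $f'\in\mathcal C^{\mathsf d}$. By Lemma 12 there is $f\in\mathcal C$ with $\mathbb E_\mu|f-f'|\le C\eta$. The functions $a,b$ of the two sources then differ by at most $C\eta$ in $L^1(\mu)$. The total variation distance $t$ between $p_f$ and $p_{f'}$ is also at most $C\eta$.

In Lemma 7, let $\rho$ modify the samples according to the maximal coupling of $p_{f'}$ and $p_f$. That is, it keeps a sample $v'$ with probability $\min(1,p_f(v')/p_{f'}(v'))$, and otherwise replaces it by a draw from $(p_f-p_{f'})_+/t$. The modified sample has law $p_f^{\otimes n_0}$. By (2) and the Lipschitz property of $\ell$, the candidate drawn from $\rho$ has expected loss at most $r_{n_0}(\mathcal C)+C\eta$ on $p_{f'}$.

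For a kept sample, the likelihood ratio of $\rho$ to the prior is at most $1/(1-\eta)$. For a replaced sample it is at most $B/(t\eta)$, because $p_f\le B\mu$. Replacement occurs with probability $t$. The expected divergence from the prior is therefore at most

$$n_0\Big(\log\frac1{1-\eta}+t\log\frac B{t\eta}\Big)\le Cn\,\eta\log\frac1\eta .$$

Lemma 7 now gives

$$r_{n_1}(\mathcal C^{\mathsf d})\le r_{n_0}(\mathcal C)+C\eta+\frac{C\eta\log(1/\eta)}{\varepsilon}.$$

Choose $\eta$ so that the last two terms sum to at most $\varepsilon/2$. Then take $T$ large. ∎

### A.6 Proof of Theorem 6

**(a)** Let $k$ be a perfect square. Draw a $k\times k$ matrix whose rows are indicators of independent uniform subsets of size $\sqrt k$.

Call the matrix *thin* if, for every $j\le k^{1/10}$, every submatrix with $j$ rows and columns in total has fewer than $3j$ ones. Any given $3j$ cells are all ones with probability at most $k^{-3j/2}$. So the matrix fails to be thin with probability at most

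$$\sum_{1\le j\le k^{1/10}}(2k)^j\binom{j^2}{3j}k^{-3j/2}\le\sum_{j\ge1}\big(2k^{-1/5}\big)^j\to0 .$$

A fresh pair $(x,y)$ from the source appears among the $n$ samples with probability at most $n/k^{3/2}\to0$. Condition on the sample, on $x$, and on $y$ being unseen in row $x$. Then $y$ is uniform over at least $k-\sqrt k$ words. At most $k^{3/4}$ words have $Q(y|x)>k^{-3/4}$.

Hence, with probability $1-o(1)$, the matrix is thin and $\log(P(y|x)/Q(y|x))\ge\frac14\log k$. The negative part of this logarithm has expectation at most $1$. So for every large square $k$, there is a thin matrix $f_k$ on which $Q$ has risk at least $\frac15\log k$.

Choose large squares $k_t$ with $k_{t+1}\ge(2k_t)^{10}$. Let $\mathcal C$ consist of all substitutions of the matrices $f_{k_t}$. We count its members of size $k\times k$, for $k=k_t$.

- The first $t$ matrices give at most $tk^{2k}$ members.
- By thinness, a member that comes from a later matrix is a substitution of a $k\times k$ matrix with at most $6k$ ones. There are at most $k^{2k}(k^2+1)^{6k}$ such members.

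So there are $e^{O(k\log k)}$ members in all. Lemma 7, with a uniform prior, gives $r_{n'}(\mathcal C)=O(k\log k/n')\to0$.

**(b)** The last part of the proof of Theorem 3 shows that the structure of all associations has $R_1>0$. For every large $k$, there is therefore an association $f_k$ on which $Q$ has risk at least $R_1/2$. Let $\mathcal C_k$ consist of the substitutions of $f_k$. It has at most $k^{2k}$ members of size $k\times k$, so Lemma 7 gives $r_{n'}(\mathcal C_k)\le2k\log k/n'\to0$. ∎
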